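# Deep Finite-State Language Modelling: Trading Bidirectionality for Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional finite-state language models can be exponentially more concise than unidirectional ones. However, this comparison sets two stacked transducers against a single one, whereas recurrent models in use have many layers, each with many parallel components. In this work, we ask how many left-to-right layers one right-to-left pass is worth. We show that, whenever a language model can be computed from left to right at all, a right-to-left encoder with $n$ states can be replaced by $O(n)$ left-to-right layers of polynomial total size. We then determine the rate of exchange. With a budget of $s$ states, the worst-case depth is $\Theta(n\log n/\log s)$, for all $s$ from a fixed polynomial in $n$ up to $2^{n^{1-\varepsilon}}$. The lower bound holds even if every layer has arbitrarily many components with $s$ states each. The same method shows that bidirectional models with polynomially large components need depth $\Theta(n)$ to simulate nondeterministic transducers with $n$ states.

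## 1 Introduction

Shopov and Gerdjikov (2024) study language models given by *bisequential decompositions* (Elgot and Mezei, 1965). In such a model, an encoder rewrites a word from right to left, and a generator scores the result from left to right. They exhibit models for which both transducers are small, while every single left-to-right transducer is exponentially large.

A bisequential decomposition differs from a single transducer in two respects: it has a second direction, and it has a second layer. This raises the question of which one accounts for the gain. The distinction matters because deep recurrent networks are commonly analysed as cascades of small automata (Sarrof et al., 2024; Nowak et al., 2026), and a small cascade can have exponentially many global states. In fact, two small left-to-right layers already suffice for the example of Shopov and Gerdjikov (see Section 2.3).

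In this work, we determine what a second direction is worth in layers. We prove that about $n/k$ left-to-right layers with $n^{O(k)}$ states in total can replace an encoder with $n$ states, and that this is optimal. Thus, the exponential advantage of bidirectionality persists at every fixed depth and disappears at linear depth.

The lower bound is not caused by a shortage of memory. Our hard model can be computed from left to right with $n$ bits, and we allow each layer to hold any number of bits. What we restrict is the size of the parts of a layer that are updated independently. The closest earlier result we know of is that of Nicol (2026) on separating words, which concerns a single layer (see Appendix A). We give an argument that can be iterated: an entire layer can be made useless at the cost of only $k+4$ of the $n$ encoder states.

## 2 Stacks of Automata

We write $[n]$ for $\{1,\dots,n\}$, $\alpha^\top$ for the reverse of a word $\alpha$, and $\dashv$ for an end-marker. The symmetric and alternating groups on $[n]$ are $\mathfrak S_n$ and $\mathfrak A_n$. Relations and permutations are multiplied from left to right. Logarithms are binary.

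### 2.1 Bisequential Decompositions

A *language model* over $\Sigma$ is a probability distribution $\mathbb P$ on $\Sigma^*$. A *sequential transducer* $\mathcal T$ has finitely many states $Q$, an initial state $i$, a transition function $\delta$, and initial, transition and final outputs $\iota$, $\lambda$ and $\mathbb F$. The outputs are either words or numbers in $[0,1]$. The transducer computes
$$[\![\mathcal T]\!](\alpha)=\iota\,\lambda^*(i,\alpha)\,\mathbb F(\delta^*(i,\alpha)).$$
A language model of this form is called *sequential*.

**Definition 2.1.** A *bisequential representation* of $\mathbb P$ consists of two sequential transducers, the *encoder* $\mathcal T_\eta$ and the *generator* $\mathcal T_g$, such that
$$\mathbb P(\alpha)=[\![\mathcal T_g]\!]\big([\![\mathcal T_\eta]\!](\alpha^\top)^\top\big).$$

### 2.2 Heads, Layers and Stacks

**Definition 2.2.** A *head* is a complete deterministic finite automaton that is declared to be *forward* or *backward*. On input $\gamma$, it gives position $t$ the *label* $\delta^*(i,\gamma_{<t})$ if it is forward, and $\delta^*(i,(\gamma_{>t})^\top)$ if it is backward.

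**Definition 2.3.** A *layer* is a finite family of heads over a common alphabet. It attaches the labels of all its heads to each letter of its input. A *stack* is a sequence of layers, each reading the output of the previous one. It is *forward* if all its heads are.

The *depth* of a stack is its number of layers, its *width* is the largest number of states of a head, and its *size* is the total number of states of its heads. Note that the width places no limit on the number of heads.

**Definition 2.4.** A stack *represents* $\mathbb P$ if there is a *read-out* $\psi$ from its output letters to $[0,1]$ such that, for every $\alpha$,
$$\mathbb P(\alpha)=\prod_{t=1}^{|\alpha|+1}\psi(\gamma_t),$$
where $\gamma$ is the output of the stack on $\alpha{\dashv}$. A forward stack *predicts* $\mathbb P$ if, after every prefix $\alpha$ with $\mathbb P(\alpha\Sigma^*)>0$, the states of its heads determine the conditional distribution of the next symbol in $\Sigma\cup\{\dashv\}$.

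By the chain rule, a stack that predicts $\mathbb P$ also represents it. A forward stack can be multiplied out into one sequential transducer. Hence, only sequential language models can be represented by forward stacks.

### 2.3 Motivating Example

The separation of Shopov and Gerdjikov (2024, Theorems 4.3 and 4.4) uses a model with support
$$\bigcup_{a,b\in\Sigma}a\Sigma^na\Sigma^*b\Sigma^nb,$$
on which the probability decreases geometrically with the length. A single sequential transducer for it needs $\Omega(|\Sigma|^n)$ states.

However, the next-symbol distribution depends only on the first letter, the last $n+2$ letters, and the length capped at $2n+4$. One layer of three heads can keep the first letter, the capped length, and the position modulo $n+2$. In a second layer, head $j$ keeps the last letter seen at a position congruent to $j$. Thus, a forward stack of depth two and size $O(n|\Sigma|)$ predicts this model.

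## 3 Bidirectionality versus Depth

In this section, we show that every encoder of a sequential language model can be replaced by small forward layers, and that some encoders require many such layers.

### 3.1 Conciseness of Forward Stacks

**Theorem 3.1.** *Let $\mathbb P$ be a sequential language model over $\Sigma$ with a bisequential representation whose encoder has $n$ states. Let $N\ge2$ be an upper bound on $n$, $|\Sigma|$ and the number of states of the generator. For every $k\in[n]$, some forward stack of depth at most $3\lceil n/k\rceil$ and size $N^{O(k)}$ predicts $\mathbb P$.*

Intuitively, a forward device does not know the current state of the encoder, so it keeps one register for each candidate. At every letter, each register is recomputed from a single old register. Small heads can follow this process until $k$ of the original contents have been lost. The segment read so far then factors through $n-k$ registers, and the higher layers continue with this smaller system.

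The probabilities are recovered exactly from short modular counters, and the bound does not depend on their numerical values. For the proof, see Appendices B.1 and B.2.

### 3.2 Limitations of Shallow Stacks

We read a pair $(p,q)$ in a relation on $[n]$ as saying that the content of register $p$ flows into register $q$. For $p\ne q$, the relation
$$c_{pq}:=\{(i,i)\mid i\ne q\}\cup\{(p,q)\}$$
*copies* $p$ into $q$. Its converse $c_{pq}^{-1}$ *merges* $q$ into $p$. For a word $\alpha$ whose letters are relations, $\mu(\alpha)$ denotes their product.

**Definition 3.1.** Let $\Sigma_n$ consist of the three relations $(1\;2)$, $(1\;2\cdots n)$ and $c_{12}$. Fix $\theta\in(0,1)$ and let
$$\mathbb P_n(\alpha):=\frac{4^{-|\alpha|}}{Z}\cdot\begin{cases}1&\text{if }(1,1)\in\mu(\alpha)\\ \theta&\text{otherwise,}\end{cases}$$
where $Z\in[1,4]$ is the normalising constant.

Under each letter, every register has exactly one predecessor. Therefore, an encoder with $n$ states can trace register $1$ back to the beginning of the word. It emits one symbol per letter, and a different final symbol if it ends outside register $1$. A generator with one state then computes $\mathbb P_n$.

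The model is also sequential, because the set $\{q\mid(1,q)\in\mu(\alpha)\}$ can be maintained from left to right.

We call a head *solvable* if every group contained in its transition monoid is solvable. Examples are counter-free automata and modular counters.

**Theorem 3.2.** *Let $k\ge1$, $n\ge20k$ and $s<\binom{\lceil n/2\rceil}{k}$. Consider a stack of depth at most $n/(2k+8)$ in which every head is either forward with at most $s$ states, or solvable of any size and direction. Then there are words $\alpha,\alpha'\in\Sigma_n^*$ that receive equal values under every read-out, although $\mathbb P_n(\alpha')=\theta\,\mathbb P_n(\alpha)$.*

In particular, such a stack does not represent $\mathbb P_n$, even up to a multiplicative error smaller than $\theta^{-1/2}$. Counter-free heads in both directions can supply any first-order definable annotation. So the bound survives if each layer also contains a masked hard-attention Transformer, without position embeddings, of any depth (Yang et al., 2024).

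Intuitively, a state of a small head depends on the whereabouts of fewer than $k$ registers. We therefore copy one content into $k$ registers, move a copy that the head is not following, and discard the other copies. This permutes the contents without the state noticing. A theorem of Babai (2016) turns these separate failures into words that no state of any head in the layer can tell apart. From those words we rebuild the original problem on $n-k-4$ registers and pass to the next layer. For the proof, see Appendix C.

### 3.3 The Rate of Exchange

Let $\mathcal L_n$ be the class of sequential language models over at most $n$ letters that have a bisequential representation with at most $n$ states in each transducer.

**Theorem 3.3.** *There is a constant $c$ with the following property. Fix $\varepsilon\in(0,1)$, let $n$ be sufficiently large, and let $n^c\le s\le2^{n^{1-\varepsilon}}$. The least depth at which forward stacks of size at most $s$ represent all of $\mathcal L_n$ is*
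$$\Theta\!\left(\frac{n\log n}{\log s}\right),$$
*with constants that depend only on $\varepsilon$. The same holds with width in place of size.*

Thus, allowing arbitrarily many heads with $s$ states each, instead of $s$ states in total, improves the worst-case depth only by a constant factor. See Appendix C.4 for the calculation.

## 4 Deep Bidirectional Models

Next, we allow both directions in every layer and compare stacks with nondeterministic transducers. We say that a transducer *describes* $\mathbb P$ if every successful run on a word $\alpha$ has output $\mathbb P(\alpha)$, and every word in the support of $\mathbb P$ has such a run.

**Definition 4.1.** Let $\Sigma_n':=\Sigma_n\cup\{c_{12}^{-1}\}$. Let $\mathbb P'_n(\alpha)$ be proportional to $8^{-|\alpha|}$ if $(1,1)\in\mu(\alpha)$, and zero otherwise.

A transducer with states $[n]$ describes $\mathbb P_n'$. Its transitions on a letter are the pairs in that letter.

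**Theorem 4.1.** *Let $k\ge1$, $n\ge20k$ and $s<\binom{\lceil n/2\rceil}{k}$. Suppose that a stack represents $\mathbb P'_n$ and that each of its heads, forward or backward, is solvable or has at most $s$ states. Then its depth exceeds $n/(2k+8)$.*

**Theorem 4.2.** *Every language model described by a transducer with $n$ states is represented by a stack of depth at most $3n+5$ and width at most $n+3$.*

The proofs are in Appendices C.4 and B.3, respectively. Taking $k$ to be a large constant, we obtain that the worst-case depth is $\Theta(n)$ for every polynomial bound on the width that is at least $n+3$. Taking $k$ proportional to $n$, we obtain that every fixed depth requires width $2^{\Omega(n)}$.

## 5 Conclusion

We separated the contributions of direction and depth to the conciseness of finite-state language models. For sequential models, a right-to-left pass with $n$ states is worth $\Theta(n)$ left-to-right layers of polynomial size in the worst case, and fewer layers suffice only if the individual components grow at the rate given by Theorem 3.3. At polynomial width, nondeterminism costs bidirectional models the same order of depth.

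## Limitations

Like Shopov and Gerdjikov (2024), we count states. Transition tables and read-outs are not charged for. This strengthens the lower bounds, but it means that the upper bounds concern recurrent memory and not the number of parameters.

For $s$ beyond the range of Theorem 3.3, our bounds on the depth can differ by a factor of order $\log n$. Theorem 4.2 uses exponentially many heads, and we do not know whether Theorem 4.1 is tight for superpolynomial width.

Lastly, the words in Theorem 3.2 may be very improbable. We claim no lower bound on the expected loss.

## References

Matthew Anderson and Anuj Dawar. 2017. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 60(3).

László Babai. 2016. Graph isomorphism in quasipolynomial time. arXiv:1512.03547v2.

Roberto Borelli, Davide Bresolin, Luca Geatti, Angelo Montanari, and Matteo Zavatteri. 2026. The Σ-chain product: A succinct model of automata (de)composition. arXiv:2607.16884.

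Christian Choffrut. 1977. Une caractérisation des fonctions séquentielles et des fonctions sous-séquentielles en tant que relations rationnelles. *Theoretical Computer Science*, 5(3).

Erik D. Demaine, Sarah Eisenstat, Jeffrey Shallit, and David A. Wilson. 2011. Remarks on separating words. arXiv:1103.4513.

John D. Dixon and Brian Mortimer. 1996. *Permutation Groups*. Springer.

Farzam Ebrahimnejad. 2016. On the gap between separating words and separating their reversals. arXiv:1605.04835.

Calvin C. Elgot and Jorge E. Mezei. 1965. On relations defined by generalized finite automata. *IBM Journal of Research and Development*, 9(1).

Azza M. Gaysin and Mikhail V. Volkov. 2021. Block-groups and Hall relations. In *Semigroups, Categories, and Partial Algebras*. Springer.

Kenneth Krohn and John Rhodes. 1965. Algebraic theory of machines I. *Transactions of the American Mathematical Society*, 116.

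Mohan Nair. 1982. On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, 89(2).

John Nicol. 2026. Further remarks on separating words. arXiv:2608.30928.

Franz Nowak, Ryan Cotterell, and Reda Boumasmoud. 2026. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.

John Rhodes. 1974. Finite binary relations have no more complexity than finite functions. *Semigroup Forum*, 7.

Yash Sarrof, Yana Veitsman, and Michael Hahn. 2024. The expressive capacity of state space models: A formal language perspective. In *NeurIPS*.

Georgi Shopov and Stefan Gerdjikov. 2024. Consistent bidirectional language modelling: Expressive power and representational conciseness. In *EMNLP*, pages 5724–5768.

Michael Sipser. 1980. Lower bounds on the size of sweeping automata. *Journal of Computer and System Sciences*, 21(2).

Andy Yang, David Chiang, and Dana Angluin. 2024. Masked hard-attention transformers recognize exactly the star-free languages. In *NeurIPS*.

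H. Paul Zeiger. 1967. Cascade synthesis of finite-state machines. *Information and Control*, 10(4).

Nikola Zubić, Qian Li, Yuyi Wang, and Davide Scaramuzza. 2026. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

## A Related Work

Demaine et al. (2011) asked how reversing two words affects the size of the smallest automaton that separates them. Ebrahimnejad (2016) showed that the difference is unbounded. Nicol (2026) obtained an exponential gap, both for reversal and for nondeterministic automata. Such pairs of words defeat all small forward automata at once, so they are the one-layer antecedent of our lower bounds. To pass through many layers, we need indistinguishable words that realise a whole monoid of almost the original degree (see Proposition C.3).

Zubić et al. (2026) prove depth lower bounds for state-space models by communication complexity. Their bounds constrain the total memory of a layer, which is unrestricted in ours. Borelli et al. (2026) study the conciseness of cascades when transition tables are counted.

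Cascade decompositions originate with Krohn and Rhodes (1965), and our descent through ranks follows the tradition of Zeiger (1967). Krohn–Rhodes complexity counts alternations between groups and counter-free components of unlimited size. It does not directly bound our depth, since a single head may be an arbitrary automaton. The construction for Theorem 4.2, which we include to establish tightness, is in the spirit of Rhodes (1974). It uses the known splitting of a relation with a perfect matching into a reflexive relation and a permutation (see Gaysin and Volkov, 2021).

In the lower bounds, passing to a minimal ideal is the algebraic form of the technique of Sipser (1980). Obtaining small supports from subgroups of small index is familiar from symmetric circuits (Anderson and Dawar, 2017). The loop argument in Appendix B.2 is the twinning property of Choffrut (1977).

## B Constructions of Stacks

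We say that a value attached to position $t$ is *known* if it is a function of the $t$-th output letter of the stack built so far. A later head may use known values in its transitions. Transitions that never occur are defined arbitrarily.

### B.1 Prefix Products

**Definition B.1.** Fix a finite set $X$ with $|X|\ge2$. An $(r,r')$-*update* $u$ consists of a *source function* $f\colon[r']\to[r]$ and maps $h_q\colon X\to X$ for $q\in[r']$. It sends $x\in X^r$ to the vector in $X^{r'}$ with entries $h_q(x_{f(q)})$. Its *rank* is $|\mathrm{Im}(f)|$.

Updates are multiplied by composing their source functions and their maps, so that $uv$ performs $u$ first. An $(r,r)$-update of rank at most $r'\le r$ is the product of an $(r,r')$-update and an $(r',r)$-update. The first factor projects onto $r'$ registers that include $\mathrm{Im}(f)$.

By $(r,r')$-*arrows* we mean either updates or relations from $[r]$ to $[r']$. A forward stack *multiplies* $(r,r)$-arrows if, on every input $u_1\cdots u_L$, the product $U_t:=u_1\cdots u_t$ is known at each position $t$.

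We shall cut the input into consecutive *blocks*, the last of which may be unfinished. We write $V_t^-$ for the product of the arrows that precede $t$ in its block, and $V_t:=V_t^-u_t$.

**Proposition B.1.** *Suppose that, after a forward stack, $V_t$ is known and it is known whether $t$ ends a block. Suppose also that, at every block end, $V_t$ is the product of an $(r,r')$-arrow and an $(r',r)$-arrow. Then we can multiply $(r,r)$-arrows by adding one layer of three-state heads, followed by a stack that multiplies $(r',r')$-arrows.*

*Proof.* Fix one factorisation for each arrow that has one. Let $t_1<t_2<\cdots$ be the block ends, and write $V_{t_j}=A_jB_j$.

The new layer stores $A_1$ and the most recent $B_j$ in binary, with one head per bit and at least one bit for each. A third state indicates that no block has ended yet. Hence, the following arrow is known:
$$u'_t:=\begin{cases}B_{j-1}A_j&\text{if }t=t_j\text{ and }j\ge2\\ \text{the identity}&\text{otherwise.}\end{cases}$$
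The remaining layers make $U'_t:=u'_1\cdots u'_t$ known.

In the first block, $U_t=V_t$. At $t=t_j$, we have $U_t=A_1U'_tB_j$. At every other position, $U_t=A_1U'_tB_jV_t$, where $t_j$ is the last block end before $t$. All these factors are known. □

**Proposition B.2.** *For $k\in[n]$, some forward stack of depth $3\lceil n/k\rceil-2$ and size $(n|X|)^{O(k)}$ multiplies $(n,n)$-updates.*

*Proof.* Consider $(r,r)$-updates $u_t=(f_t,h_t)$ with $k<r\le n$. End a block as soon as $V_t$ has rank at most $r-k$. Thus, $V_t^-$ always has rank greater than $r-k$. Write $V_t^-=(f,h)$.

The first layer has one head, whose label is the partition of $[r]$ into the non-empty fibres of $f$. A partition with more than $r-k$ classes is generated by fewer than $k$ pairs, so $r^{2k}$ states suffice. Two registers $q,q'$ lie in the same fibre for $V_t$ exactly when $f_t(q),f_t(q')$ do for $V_t^-$. Hence, the head can update its partition and detect block ends, at which it returns to the discrete partition.

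The second layer has one head for each $(p,x)\in[r]\times X$, with label
$$S:=\{(q,h_q(x))\mid f(q)=p\}.$$
Every fibre of $f$ has at most $k$ elements, so $(r|X|+1)^k$ states suffice. At a block end, the head returns to $\{(p,x)\}$. Otherwise, it moves to
$$\{(q,h_{t,q}(y))\mid(f_t(q),y)\in S\}.$$

These labels determine $V_t^-$, so $V_t$ is known. Proposition B.1 now reduces $r$ to $r-k$ with a third layer of size polynomial in $n|X|$. Once $r\le k$, the second layer alone suffices, with no block ends. □

### B.2 Recovering the Probabilities

Let $\mathbb P$, $\mathcal T_\eta$, $\mathcal T_g$ and $N$ be as in Theorem 3.1. We form a transducer $\mathcal T$ with states $Q_\eta\times Q_g$ as follows, omitting items whose terms are undefined.

(i) If $\delta_\eta(p',a)=p$ and $\beta=\lambda_\eta(p',a)^\top$, there is a transition on $a$ from $(p,l)$ to $(p',\delta_g^*(l,\beta))$ with output $\lambda_g^*(l,\beta)$.

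(ii) If $\beta=\mathbb F_\eta(p)^\top$, then $(p,\delta_g^*(i_g,\beta))$ is initial with output $\iota_g\lambda_g^*(i_g,\beta)$.

(iii) The state $(i_\eta,l)$ is final with output $\lambda_g^*(l,\iota_\eta^\top)\,\mathbb F_g(\delta_g^*(l,\iota_\eta^\top))$.

Remove all items with output zero, and then all states that lie on no successful run. The resulting transducer describes $\mathbb P$.

Call a run *initial* if it starts in an initial state. For each $\alpha$ and $p$, at most one initial run on $\alpha$ ends in $\{p\}\times Q_g$. Indeed, its first coordinates are determined from right to left, and its second coordinates are then determined from left to right.

Let $E$ be the set of transitions and initial states of $\mathcal T$, so that $|E|\le N^3+N$. Let $w_e>0$ be the output of $e\in E$. For an initial run $\rho$, let $\nu(\rho)\in\mathbb N^E$ count its transitions and record its starting state. The output of $\rho$ is $w^{\nu(\rho)}$, where $w^z:=\prod_ew_e^{z_e}$. A *difference* is a vector $\nu(\rho_1)-\nu(\rho_2)$ for two initial runs on the same word.

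**Proposition B.3.** *There is $M=N^{O(1)}$ such that any two differences $z,z'$ that are congruent modulo every integer in $[M]$ satisfy $w^z=w^{z'}$.*

*Proof.* Suppose that two initial runs on $\alpha_1\alpha_2$ both loop on $\alpha_2$. Let $y$ be the difference of the count vectors of the two loops. Complete the runs to successful ones by words $\beta_1,\beta_2$. Then, for some $C>0$ and all $j\ge0$,
$$\frac{\mathbb P(\alpha_1\alpha_2^j\beta_1)}{\mathbb P(\alpha_1\alpha_2^j\beta_2)}=C\,(w^y)^j.$$
The left side depends only on the state of a sequential transducer for $\mathbb P$ after $\alpha_1\alpha_2^j$. It therefore takes finitely many values, and so $w^y=1$.

Let $b:=4N^4$. Let $W$ be the rational span of the integer vectors $y$ with $\|y\|_1\le b$ and $w^y=1$. Taking logarithms shows that $w^v=1$ for all $v\in W$.

There are at most $N^4$ pairs of states. Thus, we can delete simultaneous loops of length at most $N^4$ from a pair of runs until their length is below $N^4$. Each deletion changes the difference by an element of $W$. Consequently, $z-z'\in y+W$ for an integer vector $y$ with $\|y\|_1\le b$.

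Suppose that $y\notin W$. Choose a basis $y_1,\dots,y_j$ of $W$ among the vectors that define it. The matrix with columns $y_1,\dots,y_j,y$ has a non-zero minor $D$ of order $j+1$, and $|D|\le b^{|E|}$ by Hadamard's inequality. Replacing $y$ by $z-z'$ does not change this minor. Hence, $\mathrm{lcm}(1,\dots,M)$ divides $D$.

However, $\mathrm{lcm}(1,\dots,M)\ge2^M$ for $M\ge7$ (Nair, 1982). Choosing $M:=\lceil|E|\log b\rceil+7$ gives a contradiction. Therefore, $z-z'\in W$. □

*Proof of Theorem 3.1.* For $e\in E$ and $m\in[M]$, use $n$ registers indexed by $Q_\eta$, with values in $X:=(Q_g\times\mathbb Z_m)\cup\{\bot\}$. After $\alpha$, register $p$ holds $(l,\nu(\rho)_e\bmod m)$ if an initial run $\rho$ on $\alpha$ ends in $(p,l)$. It holds $\bot$ if there is no such run.

On a letter $a$, the new content of $p'$ is a function of the old content of $\delta_\eta(p',a)$, and is $\bot$ if that state is undefined. Thus, every letter acts as an update. We let $\dashv$ act as the identity.

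Run the stacks of Proposition B.2 for all pairs $(e,m)$ side by side. Add a layer with one head per register that stores its current content. The depth is less than $3\lceil n/k\rceil$, and the size is $N^{O(k)}$.

Suppose that two prefixes $\alpha,\alpha'$ of positive probability give the same contents. Then they reach the same non-empty set of states of $\mathcal T$. By Proposition B.3, the ratio of the outputs of the runs to any two of these states is the same for $\alpha$ as for $\alpha'$. Hence, there is $C>0$ with $\mathbb P(\alpha\beta)=C\,\mathbb P(\alpha'\beta)$ for all $\beta$. The two next-symbol distributions therefore coincide. □

### B.3 Nondeterministic Transducers

**Proposition B.4.** *Some forward stack of depth at most $3r$ and width at most $\max(r,3)$ multiplies relations on $[r]$.*

*Proof.* The case $r=0$ is trivial. For $r\ge1$, end a block at $t$ if $u_t$ contains no permutation of $[r]$. By König's theorem, the bipartite graph of $u_t$ then has a vertex cover with at most $r-1$ vertices. Hence, $u_t$, and with it $V_t$, factors through $[r-1]$. By Proposition B.1, it suffices to make $V_t$ known with two layers.

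At every other position, choose a permutation $\sigma_t\subseteq u_t$ that depends only on $u_t$. Let $\tau_t$ be the product of the chosen permutations that precede $t$ in its block. One layer of $r$ heads, each following one point, makes $\tau_t$ known.

At positions that do not end a block, the relation $v_t:=\tau_tu_t(\tau_t\sigma_t)^{-1}$ is known and reflexive. Let $R_t$ be the product of the relations $v_j$ that precede $t$ in its block. Telescoping gives $V_t=R_t\tau_tu_t$.

By reflexivity, $(p,q)\in R_t$ exactly when there are distinct $p=p_0,\dots,p_\ell=q$ whose consecutive pairs occur in those relations $v_j$ at increasing positions. For each sequence of distinct points, a head with at most $r$ states matches these pairs greedily and restarts at block ends. This second layer makes $R_t$ known. □

*Proof of Theorem 4.2.* Add a state $q_{\dashv}$, and turn the final outputs into transitions to $q_{\dashv}$ on $\dashv$. Let $K_t$ be the set of states from which the suffix after position $t$ leads to $q_{\dashv}$.

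The mirror image of Proposition B.4, applied to the converse transition relations, makes $K_{t-1}$ known at $t$ with $3n+3$ layers. One more backward layer of two-state heads stores this set and so makes $K_t$ known.

Finally, a forward head chooses an initial state in $K_0$ and, at each position $t$, a transition from its current state into $K_t$. With a start state, and a failure state for the case where no initial state lies in $K_0$, it has $n+3$ states. The read-out returns the output of the chosen transition, multiplied by the initial output at the first position. It returns zero on failure. □

## C Limitations of Stacks

Let $\mathcal C_n$ and $\mathcal D_n$ be the monoids generated by $\Sigma_n$ and $\Sigma_n'$. Both contain all permutations and all copies, and $\mathcal D_n$ is closed under converse. We treat the two cases together by letting $\mathcal M$ stand for $\mathcal C$ or $\mathcal D$. We also use $\mathcal M_n$ as an alphabet.

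A head is *small* if it has at most $s$ states and, in the case $\mathcal M=\mathcal C$, is forward. A word *acts* on the states of a head by being read in the direction of that head.

A relation $x$ is $r$-*split* if none of its pairs has exactly one coordinate in $[r]$. Its *restriction* is $x|_r:=x\cap[r]^2$. Products of $r$-split relations are $r$-split, and restriction preserves these products.

### C.1 Tools from Group Theory

We use two published results. The proof of the second relies on the classification of finite simple groups.

**Theorem C.1** (Dixon and Mortimer, 1996, Theorem 5.2B). *Let $n\ge9$ and $1\le k\le n/4$. Every subgroup of $\mathfrak S_n$ of index less than $\binom nk$ contains the alternating group on $[n]\setminus\Delta$ for some $\Delta$ with $|\Delta|<k$.*

**Theorem C.2** (Babai, 2016, Theorem 1.3.1(a)). *Let $G$ be a finite permutation group whose orbits have at most $s$ points. Let $\pi\colon G\to\mathfrak S_r$ be a homomorphism whose image contains $\mathfrak A_r$, where $r>\max\{8,2+\log s\}$. Then the stabiliser $G_y$ of some point $y$ satisfies $\pi(G_y)\not\supseteq\mathfrak A_r$.*

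**Remark C.1.** We obtain groups from heads in the standard way. Let $H$ be a set of non-empty words that is closed under concatenation, and let $\pi$ be a homomorphism from $H$ onto a symmetric group. Given finitely many heads, let $\Phi(w)$ record $\pi(w)$ and the action of $w$ in each head. Then $\Phi(H)$ is a finite semigroup.

Choose $e\in H$ such that $\Phi(e)$ is an idempotent in its minimal ideal. Then $G:=\Phi(eHe)$ is a group with identity $\Phi(e)$. Since $\pi(e)=1$, the induced map $\pi$ on $G$ is still onto.

In each head, $G$ permutes the states in the image of $e$. An element that fixes all of them acts exactly as $e$ does on every state of that head. For backward heads, we let elements act through their inverses to obtain a right action. This changes neither stabilisers nor kernels.

### C.2 Hiding Permutations from a Layer

In this subsection and the next, we assume that
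$$k\ge1,\qquad n\ge10k,\qquad s<\binom nk,\qquad r:=n-k.$$
Let $H$ be the set of non-empty words $w$ over $\mathcal M_n$ such that $\mu(w)$ is $r$-split and $\pi(w):=\mu(w)|_r$ is a permutation. Then $\pi$ is a homomorphism from $H$ onto $\mathfrak S_r$.

**Proposition C.1.** *Let $y$ be a state of a small head over $\mathcal M_n$, and let $a\in[r]$. There is a set $\Delta$ with $|\Delta|<k$ and the following property. For all distinct $i,j\in[r]\setminus(\Delta\cup\{a\})$, there are $w_0,w_1\in H$ that send $y$ to the same state, where $\pi(w_0)=1$ and $\pi(w_1)$ is a 3-cycle on $\{a,i,j\}$.*

*Proof.* First, suppose that the head is forward. Apply Remark C.1 to this head and to the non-empty words whose letters are permutations, mapped onto $\mathfrak S_n$ by $\mu$. We obtain a word $e_0$ with $\mu(e_0)=1$ and a group $G_0$.

Let $B:=\{a\}\cup\{r+1,\dots,n-1\}$, so that $|B|=k$. Let $u$ be the letter that copies $a$ into all other registers of $B$, and let $y'$ be the state reached from $y$ on $ue_0$.

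The stabiliser of $y'$ has index at most $s$ in $G_0$. Hence, its image has index at most $s$ in $\mathfrak S_n$. Let $\Delta$ be the set given by Theorem C.1 for this image, and choose $b\in B\setminus\Delta$. For $i,j$ as in the statement, there is then a word $g$ that fixes $y'$ and satisfies $\mu(g)=(b\;i\;j)$.

Let $v$ be the letter that first copies $b$ into $a$, unless $b=a$, and then copies $n$ into each of $r+1,\dots,n-1$. Define
$$w_0:=u\,e_0\,v\qquad\text{and}\qquad w_1:=u\,e_0\,g\,v.$$
Since $g$ fixes $y'$, both words send $y$ to the same state.

After either word, every register above $r$ holds the original content of $n$. After $w_0$, the registers in $[r]$ are unchanged. After $w_1$, the registers $i,j,a$ hold the original contents of $a,i,j$, respectively, and the rest of $[r]$ is unchanged. This proves the claim for forward heads.

If the head is backward, then $\mathcal M=\mathcal D$. Apply the argument above to the forward head with transitions $\delta'(q,x):=\delta(q,x^{-1})$. Then replace each resulting word $x_1\cdots x_\ell$ by $x_\ell^{-1}\cdots x_1^{-1}$. The new word acts in the backward head as the old word does in the forward one, and its product is the converse of the old product. □

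The words in Proposition C.1 depend on the state. We now remove this dependence.

**Proposition C.2.** *For every layer of small or solvable heads over $\mathcal M_n$, there are words $g_\rho\in H$, for $\rho\in\mathfrak A_r$, such that $\pi(g_\rho)=\rho$ and, in each head, all $g_\rho$ have the same action.*

*Proof.* Apply Remark C.1 to $H$ and the whole layer, obtaining $e$ and $G$. Let $Y$ be the disjoint union of the images of $e$ in the small heads. The orbits of $G$ on $Y$ have at most $s$ points.

We claim that $\pi(G_y)\supseteq\mathfrak A_r$ for every $y\in Y$. Since $e$ fixes $y$, the words $ew_0e$ and $ew_1e$ obtained from Proposition C.1 send $y$ to the same state. Hence, $\pi(G_y)$ contains the 3-cycles on $\{a,i,j\}$.

Now take distinct $a_1,a_2,a_3\in[r]$. As $r\ge9k\ge3k+2$, there are distinct $i,j\in[r]$ that avoid these three points and their three sets $\Delta$. The cycles $(a_1\,i\,j)$, $(a_2\,i\,j)$ and $(a_3\,i\,j)$ generate the alternating group on the five points involved. Thus, $\pi(G_y)$ contains $(a_1\,a_2\,a_3)$, and the claim follows.

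Let $K$ be the kernel of the action of $G$ on $Y$. Then $\pi(K)$ is normal in $\mathfrak S_r$, so it is trivial or contains $\mathfrak A_r$. Suppose that it is trivial. Then $\pi$ factors through the permutation group $G/K$ on $Y$. Since $k\le n/10$, the entropy bound for binomial coefficients gives $\log s<0.47n$. Since $r\ge0.9n$ and $n\ge10$, we have
$$r>\max\{8,2+\log s\}.$$
The claim now contradicts Theorem C.2. Therefore, $\pi(K)\supseteq\mathfrak A_r$.

As $\mathfrak A_r$ is perfect, the image under $\pi$ of every term of the derived series of $K$ contains $\mathfrak A_r$. In a solvable head, $G$ acts through a solvable group. Hence, some term of this series acts trivially on the image of $e$ in every head. Choose the words $g_\rho\in eHe$ with images in this term. All of them act as $e$ does. □

### C.3 Eliminating a Layer

**Proposition C.3.** *Let $m:=n-k-4$. For every layer of small or solvable heads over $\mathcal M_n$, there are non-empty words $\sigma(x)$, for $x\in\mathcal M_m$, such that*

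(i) *$\mu(\sigma(x))$ is $m$-split with restriction $x$;*

(ii) *in each head, all $\sigma(x)$ act as the same idempotent transformation.*

*Proof.* Note that $r=m+4$ and $m\ge5$. Define the letter
$$z:=\begin{cases}c_{m+1,m+2}&\text{if }\mathcal M=\mathcal C\\ c_{m+1,m+2}\,c_{m+3,m+4}^{-1}&\text{if }\mathcal M=\mathcal D.\end{cases}$$
Consider the words $g_\rho\,z\,g_{\rho'}$ for $\rho,\rho'\in\mathfrak A_r$. By Proposition C.2, they all have the same action in each head. The product of such a word is $r$-split with restriction $\rho\,(z|_r)\,\rho'$.

We show that the identity and every generator of $\mathcal M_m$ occur as restrictions to $[m]$ of $m$-split products of this form.

For $\tau\in\mathfrak S_m$, take $\rho'=1$, and let $\rho$ be whichever of $\tau$ and $\tau\cdot(m{+}1\;\,m{+}2)$ is even.

For $c_{12}$, conjugate $z|_r$ by an even permutation that sends $(m+1,m+2)$ to $(1,2)$ and fixes $m+3$ and $m+4$. Such a permutation exists because $\mathfrak A_r$ is 4-transitive.

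For $c_{12}^{-1}$, in the case $\mathcal M=\mathcal D$, exchange the roles of the two pairs.

Now write each $x\in\mathcal M_m$ as a product of generators, and pad these products with identities to a common length $\ell$. We choose $\ell$ so that the $\ell$-th power of the common action is idempotent in every head. Concatenating the corresponding words gives $\sigma(x)$. □

### C.4 Proofs of the Depth Bounds

*Proof of Theorems 3.2 and 4.1.* Take $\mathcal M=\mathcal C$ for the first theorem and $\mathcal M=\mathcal D$ for the second. Consider a stack of small or solvable heads with depth $d\le n/(2k+8)$. For $0\le j\le d$, let $n_j:=n-j(k+4)$. Then $n_j\ge\lceil n/2\rceil\ge10k$ and $s<\binom{n_j}{k}$.

We prove the following by induction on $j$.

> There are words $y_j,z_j$ and a homomorphism $h_j$ on $\mathcal M_{n_j}^*$ such that, for every $w\in\mathcal M_{n_j}^*$, the word $y_j\,h_j(w)\,z_j$ is the output of the first $j$ layers on some input $\alpha{\dashv}$, where $\mu(\alpha)$ is $n_j$-split with restriction $\mu(w)$.

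For $j=0$, let $y_0$ be empty, let $z_0$ be $\dashv$, and let $h_0(x)$ be a word over the generators with product $x$.

Suppose that the statement holds for some $j<d$. Each head of layer $j+1$ gives a head over $\mathcal M_{n_j}$ in which a letter $x$ acts as $h_j(x)$ does. This head has the same states and direction, and its transition monoid is a submonoid of the original one. It is therefore small or solvable. Let $\sigma$ be given by Proposition C.3, extend it to words, and put $e:=\sigma(1)$.

For $w\in\mathcal M_{n_{j+1}}^*$, consider layer $j+1$ on the input
$$y_j\,h_j(e)\;\cdot\;h_j(\sigma(w_1))\cdots h_j(\sigma(w_{|w|}))\;\cdot\;h_j(e)\,z_j.$$
By Proposition C.3(ii), each head, forward or backward, is in one and the same state after the prefix $y_jh_j(e)$, between any two middle factors, and before the suffix $h_j(e)z_j$. This state does not depend on $w$.

Hence, the outputs on the prefix and the suffix are fixed words $y_{j+1}$ and $z_{j+1}$, and the output on $h_j(\sigma(x))$ is a word $h_{j+1}(x)$ that depends only on $x$. The condition on $\mu(\alpha)$ follows from Proposition C.3(i) and the inductive hypothesis applied to $e\,\sigma(w)\,e$. This completes the induction.

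The relations $x:=\{1\}\times[n_d]$ and $x':=\{2\}\times[n_d]$ are products of copies, so they lie in $\mathcal M_{n_d}$. They satisfy $\mu(xx')=x$ and $\mu(x'x)=x'$. Let $\alpha$ and $\alpha'$ be the inputs that correspond to the two-letter words $xx'$ and $x'x$. Then $(1,1)\in\mu(\alpha)$ and $(1,1)\notin\mu(\alpha')$.

However, the outputs
$$y_d\,h_d(x)\,h_d(x')\,z_d\qquad\text{and}\qquad y_d\,h_d(x')\,h_d(x)\,z_d$$
contain the same letters with the same multiplicities. Thus, $|\alpha|=|\alpha'|$, and every read-out gives the two words the same value. On the other hand, $\mathbb P_n(\alpha')=\theta\,\mathbb P_n(\alpha)$ in the first case, and $\mathbb P'_n(\alpha')=0<\mathbb P'_n(\alpha)$ in the second. □

*Proof of Theorem 3.3.* Choose $c\ge1$ so that the size in Theorem 3.1 is at most $N^{ck}$. By adding unreachable states, we may assume that the encoder has exactly $n$ states. With $N=n$ and $k:=\lfloor\log s/(c\log n)\rfloor\ge1$, we obtain size at most $s$ and depth $O(n\log n/\log s)$.

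For the lower bound, let $k:=\lfloor\log s/(\varepsilon\log n)\rfloor+1$. For large $n$, we have $k\le n^{1-\varepsilon}/20$. Hence, $n\ge20k$ and
$$\binom{\lceil n/2\rceil}{k}\ge\Big(\frac n{2k}\Big)^k\ge n^{\varepsilon k}>s.$$
By Theorem 3.2, every forward stack of width at most $s$ that represents $\mathbb P_n\in\mathcal L_n$ has depth greater than $n/(2k+8)=\Omega(\varepsilon n\log n/\log s)$.

Since the width of a stack is at most its size, both bounds hold for both measures. □
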